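# Efficient Stabilization of Linear Matroid Parity and Path Packing Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an unweighted matching game, the least number of players whose removal makes the core non-empty is twice the integrality gap. We extend this theorem to two classical generalizations of non-bipartite matching. The first is weighted linear matroid parity, where removal means passing to a quotient space. The least dimension that must be removed equals the least number of odd cycles in an optimal vertex of the fractional polytope. It is twice the gap for unit weights, and for all weights a minimum stabilizer can be found with polynomially many arithmetic operations. The second is Mader's packing of vertex-disjoint paths of unit value, where the players include intermediaries. Here too the answer is twice the gap, and it is attained in polynomial time. For unit values we also solve the addition problems. Finally, stabilizing path games is **NP**-hard for every fixed demand pattern outside Mader's class, and vertex removal is **NP**-hard when intermediaries charge fees.

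## 1. INTRODUCTION

A cooperative game arising from a packing problem has a non-empty core exactly when its linear programming relaxation has an integral optimum [6]. Such an instance is called *stable*. Stabilization asks for a smallest modification that makes an instance stable.

Ito, Kakimura, Kamiyama, Kobayashi and Okamoto [12] studied this question for unweighted matching games. Let $d$ be the fractional matching number minus the matching number. They proved that $2d$ vertex removals are necessary and sufficient, and that the same holds for $\lceil d\rceil$ edge additions whenever edge addition can succeed. Vertex removal was solved independently in [1]. Edge removal is **NP**-hard [3].

Thus the integrality gap of a matching problem measures its distance to stability exactly. The proofs in [12] rest on the Gallai–Edmonds decomposition of a graph. We ask how far the phenomenon reaches beyond graph matchings, and consider two settings.

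**Linear matroid parity:** Resources form a vector space, each deal uses a two-dimensional subspace, and the chosen deals must be linearly independent [14]. The relaxation is Vande Vate's fractional matroid matching [21]. We remove resources by factoring out a subspace of small dimension.

**Path games:** The players are the vertices of a network, and some of them are coloured terminals. A deal is a path joining terminals of different colours, and deals must be vertex-disjoint. This is Mader's packing problem [16]. We may remove any players, including intermediaries.

Both settings contain matching games.

### Our Results.

For linear matroid parity with arbitrary non-negative weights, we prove that the minimum dimension of a stabilizer is the least number $\gamma$ of odd cycles in an optimal fractional vertex (Section 3). A minimum stabilizer is obtained from one optimal dual solution and two unweighted parity computations. For unit weights, $\gamma=2d$.

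For path games, we prove that a minimum vertex-removal stabilizer has size $2d$ and can be found in polynomial time (Section 4). As a consequence, the fractional packing number is at most the average of the packing number and the size of a minimum node multiway cut. Section 5 treats addition in both settings.

Section 6 shows two limits. If a fixed graph prescribes which colours may trade, then Mader's case is the only tractable one unless **P** = **NP**. If intermediaries charge fees, then vertex removal is **NP**-hard.

**Table 1: Minimum stabilizers.** The mark † means that one explicit parity obstruction must be absent. A dash marks a case not treated here.

| Setting | Removal | Addition |
|---|---|---|
| Linear matroid parity, unit weights | $2d$ | $\lceil d\rceil$ lines† |
| Linear matroid parity, weighted | $\gamma$ | — |
| Path games | $2d$ | $\lceil d\rceil$ edges†, or $\lceil d\rceil$ vertices |
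| Path games with fees | **NP**-hard | — |
| Other demand patterns | **NP**-hard | **NP**-hard |

### Relation to Earlier Work on Stabilization.

The closest results are those of Koh and Sanità [13], who solved vertex removal in edge-weighted graphs, and of Sanità and Verberk [19], who solved capacity reduction in capacitated graphs. Both count odd cycles in fractional optima, an idea that goes back to Balas [2]. Removing whole vertices from capacitated graphs is **NP**-hard [10].

Theorem 1 contains the minimum-cardinality theorem of [13]. In Lemma 3 we borrow from [19] the idea of moving along one edge of a polytope. A parity instance has no underlying graph, however. Its cycles appear only after a chain of subspaces is chosen, and the chain changes with the solution. We give a cycle count that does not depend on this choice.

### Relation to Linear Programming.

Half-integrality of fractional matroid matchings is due to Vande Vate [21], and algorithms were given in [4, 11]. The pair of subspaces in the proof of Theorem 3 is a cover of the kind studied in [4]. For paths we start from the half-integral duals of Garg, Vazirani and Yannakakis [9]. The regions in Lemma 4 are familiar from work on multiway cuts [5, 9], and Pap [18] also passes from fractional to integral path packings.

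Path packing reduces to linear matroid parity [14, 20], but the reduction represents an intermediary by two dimensions. Section 4 therefore needs its own argument. Theorem 8 shows that the two removal problems do behave differently.

## 2. PRELIMINARIES

### Linear Matroid Parity.

An instance $I=(W,L,w)$ consists of a finite-dimensional vector space $W$, a finite family $L$ of two-dimensional subspaces called *lines*, and weights $w\in\mathbb{Q}_+^L$. A *matching* is a set of lines whose sum is direct. Let $\nu(I)$ be the maximum weight of a matching.

For a subspace $F$, put $a_F(\ell)=\dim(F\cap\ell)$. Define
$$P(I)=\{x\in\mathbb{R}_+^L \mid a_F\cdot x\le \dim F \text{ for every subspace } F\}.$$
This is a polytope in $[0,1]^L$ whose integral points are the matchings. Let $\nu_f(I)$ be the maximum of $w\cdot x$ over $P(I)$, and let $d(I)=\nu_f(I)-\nu(I)$. We call $I$ *stable* if $d(I)=0$. A point $x$ *saturates* $F$ if $a_F\cdot x=\dim F$.

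For a subspace $X$, the instance $I/X$ has the space $W/X$. Its lines are the images of the lines $\ell$ with $\ell\cap X=0$, with the same weights. We call $X$ a *stabilizer* if $I/X$ is stable. A quotient can be taken one dimension at a time.

A *chain dual* $y$ consists of subspaces $0=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_k$ and numbers $y_1,\dots,y_k>0$ such that
$$\sum_i y_i\,a_{F_i}(\ell)\ge w(\ell)\qquad(\ell\in L).$$
A line is *tight* if equality holds. The value $\sum_i y_i\dim F_i$ is at least $\nu_f(I)$, and $y$ is *optimal* if the two are equal.

**PROPOSITION 1** ([11] and [8], respectively). *An optimal chain dual exists and can be found with polynomially many arithmetic operations. A maximum-cardinality matching can also be found with polynomially many arithmetic operations.*

Over a fixed finite field, such bounds give polynomial time. We make no claim about bit lengths over other fields.

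### Layers.

Given a chain $0=F_0\subsetneq\dots\subsetneq F_k$, put $F_{k+1}=W$. *Layer* $i$ is the space $F_i/F_{i-1}$. Layer $k+1$, which may be zero, is the *top layer*. For a line $\ell$, define
$$\ell^i=\big((\ell\cap F_i)+F_{i-1}\big)/F_{i-1},\qquad b_i(\ell)=\dim\ell^i=a_{F_i}(\ell)-a_{F_{i-1}}(\ell).$$
We say that $\ell$ has $b_i(\ell)$ *ends* in layer $i$. Every line has two ends in total. For a set $C$ of lines, $a_F(C)$ and $b_i(C)$ denote sums over $C$.

A set $M$ of lines is *layered* if the sum $\sum_{\ell\in M}\ell^i$ is direct for each $i\le k+1$. By lifting bases of the layers, we see that this is equivalent to the following condition.

> $(*)$ There is a basis of $W$ such that every $F_i$ is spanned by a subset of it, and the lines of $M$ are spanned by disjoint pairs from it.

Hence a layered set is a matching, and it remains layered for every subchain.

The *layer graph* of a set $L'$ of lines has nodes $1,\dots,k$. Each line of $L'$ is an edge joining the layers of its ends. Loops are allowed, and ends in the top layer are left *loose*. The *column* of $\ell$ is $(b_1(\ell),\dots,b_k(\ell))$. If $x$ saturates the chain, then
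$$b_i\cdot x=\dim F_i-\dim F_{i-1}\qquad(i\le k).\tag{1}$$

**PROPOSITION 2.** *Let $x\in P(I)$, and take a maximal chain of subspaces saturated by $x$. For every saturated subspace $F$, the vector $a_F$ agrees on the support of $x$ with the sum of a subset of $b_1,\dots,b_k$.*

**PROOF.** We have $a_{F\cap F'}+a_{F+F'}\ge a_F+a_{F'}$, while dimension satisfies the same relation with equality. So the saturated subspaces are closed under intersection and sum, and for them equality holds on the support of $x$. In particular, $F\subseteq F_k$. On the support,
$$a_{F\cap F_i}-a_{F\cap F_{i-1}}=a_{(F\cap F_i)+F_{i-1}}-a_{F_{i-1}}.$$
By maximality, $(F\cap F_i)+F_{i-1}$ is $F_{i-1}$ or $F_i$. Thus the right side is $0$ or $b_i$. Summing over $i\le k$ proves the claim. □

A line with $x(\ell)=1/2$ is a *half line* of $x$. Consider the sets $C$ of half lines such that $a_F(C)$ is even for every saturated $F$. They form a vector space over $\mathrm{GF}(2)$. For a vertex $x$, let $\gamma(x)$ be its dimension. The next proposition shows that $\gamma(x)$ counts odd cycles.

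**PROPOSITION 3.** *Let $x$ be a vertex of $P(I)$, and take any chain saturated by $x$. Suppose that the columns of $L'\subseteq L$ are linearly independent over $\mathbb{R}$ and that $x$ is integral outside $L'$. Then $x$ is half-integral. Its half lines form exactly $\gamma(x)$ odd cycles in the layer graph of $L'$, at most one in each component.*

*The hypothesis holds if the chain is maximal and $L'$ is the support of $x$.*

**PROOF.** By independence, no edge has two loose ends, and each component is a tree with at most one extra edge. This edge either has a loose end or closes an odd cycle.

The equations (1), restricted to $L'$, have integral right sides. Peeling off leaves shows that $x$ is integral off the cycles. On an odd cycle, consecutive values have integral sums. So these values are all integral or all equal to $1/2$.

Refine the chain to a maximal saturated chain. Each old node carries zero or two ends of half lines. By (1), each new node carries an even number of them, so the two ends stay together and the cycles are unchanged. By Proposition 2, $a_F(C)$ is even for all saturated $F$ if and only if $C$ has even degree at every new node. This means that $C$ is a union of cycles. Hence there are $\gamma(x)$ cycles.

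For the last assertion, the saturated constraints determine the vertex $x$ on its support. By Proposition 2, so do the equations (1). □

Let $\gamma(I)$ be the minimum of $\gamma(x)$ over the optimal vertices of $P(I)$. Then $I$ is stable if and only if $\gamma(I)=0$.

### Path Games.

Let $G=(V,E)$ be a graph with a set $T\subseteq V$ of *terminals*, partitioned into colour classes $T_1,\dots,T_q$. A *trade path* is a path whose ends are terminals of different colours. A *packing* is a family of vertex-disjoint trade paths. By shortening paths, we may assume that they have no inner terminals.

Let $\nu(G)$ be the maximum size of a packing. The *path game* gives a coalition $C\subseteq V$ the value $\nu(G[C])$. If all vertices are terminals of distinct colours, this is the matching game.

A *fractional packing* assigns non-negative weights to trade paths, with total weight at most one through each vertex. Its maximum value $\nu_f(G)$ equals the minimum of $y(V)$ over all *covers*, that is, vectors $y\in\mathbb{R}_+^V$ whose sum over each trade path is at least one. Put $d(G)=\nu_f(G)-\nu(G)$. The core is non-empty if and only if $d(G)=0$ [6], in which case $G$ is *stable*.

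**PROPOSITION 4.**

1. ([9]) *A minimum cover with values in $\{0,1/2,1\}$ exists and can be found in polynomial time.*
2. ([14, 20]) *A maximum packing can be found in polynomial time.*
3. ([20, Chapter 73]) *The sets of terminals contained in the set of ends of some packing are the independent sets of a matroid.*

## 3. REMOVAL IN LINEAR MATROID PARITY

Fix an optimal chain dual $y$ with chain $F_1\subsetneq\dots\subsetneq F_k$. A set $M$ of lines is *admissible* if it is layered and its lines are tight. Its *deficiency* is $\dim F_k-a_{F_k}(M)$. Let $\operatorname{def}(y)$ be the least deficiency of an admissible set.

Our main theorem is as follows.

**THEOREM 1.** *For every weighted instance $I$ and every optimal chain dual $y$,*
$$\min\{\dim X\mid X\text{ is a stabilizer of } I\}=\operatorname{def}(y)=\gamma(I).$$

We prove three inequalities, one in each of the following lemmas.

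**LEMMA 1.** *An admissible set of deficiency $s$ yields a stabilizer of dimension $s$.*

**PROOF.** Let $M$ be the set, and take a basis as in $(*)$. Let $X$ be spanned by the $s$ basis vectors in $F_k$ that $M$ does not use. Then $M$ is a matching of $I/X$.

Put the dual weight $y_i$ on $(F_i+X)/X$. This is feasible for $I/X$, because the quotient map is injective on each surviving line. Its value is
$$\sum_i y_i\dim\big((F_i+X)/X\big)=\sum_i y_i\,a_{F_i}(M)=w(M).$$
Hence $I/X$ is stable. □

**LEMMA 2.** *For every optimal vertex $x$, there is an admissible set with $\sum_\ell x(\ell)-\gamma(x)/2$ lines and deficiency at most $\gamma(x)$.*

**PROOF.** By complementary slackness, $x$ saturates the chain of $y$, and the lines in its support are tight. Refine this chain to a maximal saturated chain. In this proof, $F_i$, $\ell^i$ and $b_i$ refer to the refined chain.

Let $M$ contain all lines with $x(\ell)=1$. From each odd cycle of half lines, add alternate edges so as to cover all its nodes but one. Call the remaining node *exposed*. Then $M$ has the stated size.

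We show that $M$ is layered. Fix a layer $i$, possibly the top one, and define $F$ by $F/F_{i-1}=\sum_{\ell\in M}\ell^i$. Since $F_{i-1}$ is saturated,
$$\dim(F/F_{i-1})\ \ge\ (a_F-a_{F_{i-1}})\cdot x\ \ge\ \sum_{\ell\in M}b_i(\ell)\,x(\ell)\ \ge\ b_i(M)-\tfrac12 .$$
The last step holds because the half lines in $M$ have at most one end in this layer. By integrality, $\dim(F/F_{i-1})\ge b_i(M)$, so the sum is direct.

Thus $M$ is also layered for the chain of $y$, and it is admissible. By (1), its ends fill every layer below the top, except for one dimension at each of the $\gamma(x)$ exposed nodes. This bounds the deficiency. □

**LEMMA 3.** *For every non-zero $p\in W$, we have $\gamma(I)\le\gamma(I/\langle p\rangle)+1$.*

**PROOF.** Put $I'=I/\langle p\rangle$. Enlarge the space to $W^+=W\oplus\langle q\rangle$ and add the line $\ell_0=\langle p,q\rangle$. Let $P^+$ be the resulting polytope. For $z\in P^+$ and $F\not\subseteq W$,
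$$a_F\cdot z\le a_{F\cap W}\cdot z+z(\ell_0)\le\dim F-1+z(\ell_0).\tag{2}$$
So if $z(\ell_0)<1$, every saturated subspace lies in $W$, and $\ell_0$ has a loose end for every saturated chain. Half lines of a vertex lie on cycles by Proposition 3. Therefore every vertex of $P^+$ has $z(\ell_0)\in\{0,1\}$.

We next identify the two corresponding faces. The face $z(\ell_0)=0$ is $P(I)$, and by (2) this identification preserves $\gamma$.

We claim that the face $z(\ell_0)=1$ is $P(I')$, again with the same $\gamma$. On this face, the constraint for $\langle p\rangle$ forces $z$ to vanish on the old lines containing $p$. The constraints with $p\in F\subseteq W$ then become exactly those of $P(I')$.

Conversely, take a point of $P(I')$. Extend it to $z$ by putting one on $\ell_0$ and zero on the old lines containing $p$. For $F\subseteq W^+$, put $F'=(F\cap W)+\langle p\rangle$. The space $F'/\langle p\rangle$ is contained in the image of $F$ in $W^+/\ell_0\cong W/\langle p\rangle$. Hence
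$$\sum_{\ell\ne\ell_0}a_F(\ell)z(\ell)\le\sum_{\ell\ne\ell_0}a_{F'}(\ell)z(\ell)\le\dim F'-1\le\dim F-a_F(\ell_0),$$
and so $z\in P^+$. If $F$ is saturated, equality holds throughout. Then $F'/\langle p\rangle$ is saturated in $I'$, and $a_F=a_{F'}$ on the old lines in the support. Both polytopes therefore impose the same parity conditions on half lines. This proves the claim.

Now give $\ell_0$ the weight $\nu_f(I)-\nu_f(I')$. Both faces have maximum weight $\nu_f(I)$, and together they contain all vertices. So the optimal face $Q$ of $P^+$ meets both.

Let $x'$ be an optimal vertex of $P(I')$ with $\gamma(x')=\gamma(I')$, viewed as a vertex of $Q$. It does not minimize the $\ell_0$-coordinate over $Q$. Hence an edge of $Q$ joins it to a vertex $x$ with $x(\ell_0)=0$. This $x$ is an optimal vertex of $P(I)$.

Let $z=(x+x')/2$, and take a maximal chain saturated by $z$. Both $x$ and $x'$ saturate this chain. Since $z$ is interior to an edge, Proposition 2 shows that the only linear dependence among the columns of its support is $x'-x$, up to scaling. This dependence involves $\ell_0$. So the columns of $L'=\operatorname{supp}(z)\setminus\{\ell_0\}$ are independent, and Proposition 3 applies to both $x$ and $x'$ with this chain and this set $L'$.

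Since $z(\ell_0)=1/2$, the line $\ell_0$ has a loose end. Thus the equations (1) for $x$ and for $x'$, restricted to $L'$, differ at no more than one node. By independence, $x$ and $x'$ agree on all components of the layer graph except possibly one. That component holds at most one cycle. Therefore $\gamma(I)\le\gamma(x)\le\gamma(x')+1$. □

**PROOF OF THEOREM 1.** By Lemmas 1 and 2, there is a stabilizer of dimension $\operatorname{def}(y)$, and $\operatorname{def}(y)\le\gamma(I)$. For any stabilizer $X$, repeated use of Lemma 3 gives
$$\gamma(I)\le\gamma(I/X)+\dim X=\dim X.\qquad\square$$

Since any optimal chain dual will do, the algorithm need not search for a vertex with few cycles.

**Algorithm for finding a minimum stabilizer**

**Step 1.** Find an optimal chain dual $y$.

**Step 2.** In the direct sum of its layers, take the line $\bigoplus_i\ell^i$ for each tight line $\ell$. Fix a basis of the top layer, and add an auxiliary line for each pair of its vectors. Find a maximum-cardinality matching.

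**Step 3.** Repeat Step 2 with the top layer enlarged by one dimension. Keep the matching that leaves fewer dimensions unspanned, and discard its auxiliary lines.

**Step 4.** Apply Lemma 1 to the resulting admissible set.

A matching that leaves $u$ dimensions unspanned gives an admissible set of deficiency at most $u$. Conversely, take an admissible set of deficiency $\operatorname{def}(y)$, and complete its part in the top layer by vectors of the fixed basis. In one of the two runs, the number of these vectors is even. Pairing them gives a matching that leaves exactly $\operatorname{def}(y)$ dimensions unspanned. With Proposition 1, this proves the following.

**THEOREM 2.** *A minimum stabilizer of a weighted linear matroid parity instance can be found with polynomially many arithmetic operations, and in polynomial time over a fixed finite field.* □

For unit weights, the minimum is determined by the gap.

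**THEOREM 3.** *If all weights are one, then the minimum dimension of a stabilizer is $2d(I)$.*

**PROOF.** Lemma 2 gives $\nu(I)\ge\nu_f(I)-\gamma(I)/2$, so $\gamma(I)\ge2d(I)$.

For the converse, give layer $i$ of $y$ the *price* $y_i+\dots+y_k$. The top layer has price zero. Let $S$ be the member of the chain made up of the layers of price greater than $1/2$. Let $R$ be the member made up of those of price at least $1/2$.

The prices at the two ends of a line sum to at least one. So a line that meets $S$ trivially has both ends in $R/S$ and is tight. Call such lines *inner*. Every other tight line has one end of price greater than $1/2$ and one of price less than $1/2$. Call these *outer*. All tight lines satisfy $a_S+a_R=2$, and an optimal $x$ saturates $S$ and $R$. Hence
$$2\nu_f(I)=\dim S+\dim R.\tag{3}$$

On an odd cycle in the proof of Lemma 2, the prices inherited by adjacent nodes sum to one. So all exposed nodes have price $1/2$. Consequently, outer lines can fill all layers of positive price other than $R/S$.

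Inner and outer lines use different layers. An admissible set $M$ of least deficiency therefore fills those layers with $\dim S$ outer lines, and its inner lines form a maximum matching of $I/S$.

Factoring out one vector costs a matching at most one line: if the vector is in the span of the matching, drop a line in which it has a non-zero component. Thus $|M|=\dim S+\nu(I/S)\ge\nu(I)$, and $M$ is a maximum matching. By (3),
$$\operatorname{def}(y)=\dim R-\dim S-2\nu(I/S)=2\nu_f(I)-2|M|=2d(I).\qquad\square$$

We note two special cases.

First, suppose that $W=\bigoplus_v W_v$, where player $v$ owns $W_v$, and that each line is spanned by vectors of two different players. Replace a subspace $F$ by the direct sum of its parts in the layers of $W_1\subseteq W_1\oplus W_2\subseteq\cdots$. This preserves dimensions and inclusions, and does not decrease $a_F$. So only subspaces $\bigoplus_v F_v$ with $F_v\subseteq W_v$ matter, and the minimum stabilizer can be chosen in this form. This covers weighted networks in which each player has a linear matroid constraint on her deals. When all $W_v$ are one-dimensional, we recover vertex removal in weighted graphs [13].

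Second, let $\ell=\langle u_\ell,v_\ell\rangle$, and consider the symbolic matrix $\sum_\ell \xi_\ell(u_\ell v_\ell^\top-v_\ell u_\ell^\top)$. For unit weights, its rank is $2\nu(I)$ [15] and its non-commutative rank is $2\nu_f(I)$ [17]. By Theorem 3, their difference is the least codimension of a subspace on which the restricted bilinear form has equal rank and non-commutative rank.

## 4. VERTEX REMOVAL IN PATH GAMES

A set $X\subseteq V$ is a *vertex-removal stabilizer* if $G-X$ is stable.

**THEOREM 4.** *In every path game, a minimum vertex-removal stabilizer has size $2d(G)$. One can be found in polynomial time.*

Let $y$ be any minimum cover with values in $\{0,1/2,1\}$. Put
$$U=\{v\mid y(v)=1\},\qquad H=\{v\mid y(v)=1/2\}.$$
Let $Z_i$ be the set of vertices reachable from $T_i$ by paths on which $y$ vanishes. Let $B_i$ consist of the vertices outside $Z_i$ that belong to $T_i$ or have a neighbour in $Z_i$. Then $B_i\subseteq U\cup H$. Since $y$ is a cover, the sets $Z_i$ are disjoint, and no vertex of $H$ lies in two sets $B_i$.

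Let $G'$ be the graph $G-U-\bigcup_i Z_i$, with colour classes $H_i=H\cap B_i$.

**LEMMA 4.** *The following statements hold.*

1. *The sets $H_i$ partition $H$. The graph $G'$ has a fractional packing in which each vertex of $H$ is an end of paths of total weight one.*
2. *There is a family of paths, called* feeders, *each running from some $T_i$ through $Z_i$ to a vertex of $B_i$. One feeder ends at each vertex of $H$, and two feeders of different colours end at each vertex of $U$. They are otherwise disjoint, and every terminal on a feeder is the start of a feeder. A feeder may consist of a single vertex.*
3. *$\nu(G)=|U|+\nu(G-U)=|U|+\nu(G')$.*

**PROOF.** (1) Take a maximum fractional packing. By complementary slackness, every vertex of $U\cup H$ carries load one, and $y$ sums to one on every path of positive weight.

Consider such a path from $T_i$ to $T_j$. Its first vertex with $y>0$ lies in $B_i$, and its last lies in $B_j$. These are either one vertex of $U$ or two vertices of $H$. It follows that the sets $H_i$ cover $H$.

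In the second case, the segment between the two vertices avoids every $Z_m$. Otherwise, as $m$ differs from $i$ or from $j$, some trade path would have $y$-sum at most $1/2$. These middle segments form the required fractional packing of $G'$.

(2) Build a flow network on the graphs $G[Z_i]$ with unit vertex capacities, where the source feeds $T_i\cap Z_i$. For each $b\in B_i$, add a node $(b,i)$ of capacity one. It is entered from the neighbours of $b$ in $Z_i$, and also from the source if $b\in T_i$. Join all nodes $(b,i)$ to a node $b$, and join $b$ to the sink by an arc of capacity $2y(b)$.

Cut each path of the fractional packing at its first and last vertices with $y>0$. The initial and final segments give a feasible flow that fills all arcs into the sink. An integral flow with this property gives the feeders.

To obtain the condition on terminals, start each feeder at the last terminal of its own colour on it. If a terminal $u\in U$ is still not a start, then its colour differs from those of both its feeders. Replace one of them by the single vertex $u$.

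(3) The feeders of $U$ form $|U|$ disjoint trade paths. The feeders of $H$ extend any packing of $G'$ to further disjoint trade paths. Hence $\nu(G)\ge|U|+\nu(G')$. Clearly $\nu(G)\le|U|+\nu(G-U)$.

It remains to show that $\nu(G-U)\le\nu(G')$. Give the vertices of $Z_i\cup H_i$ the label $i$. The ends of a trade path in $G-U$ have different labels. So the path contains two vertices of different labels with no labelled vertex between them. Neither lies in a set $Z_m$, since all neighbours of $Z_m$ in $G-U$ have label $m$. The segment between them is therefore a trade path of $G'$. □

We can now control the removal of one vertex.

**LEMMA 5.** *For every vertex $v$, either $\nu_f(G-v)\ge\nu_f(G)-1/2$, or both $\nu_f$ and $\nu$ drop by exactly one when $v$ is removed. In particular, $d(G-v)\ge d(G)-1/2$.*

**PROOF.** Neither number drops by more than one, and $\nu_f$ is half-integral. Suppose that $\nu_f$ drops by one. Extend a half-integral minimum cover of $G-v$ by $y(v)=1$. This is a minimum cover of $G$ with $v\in U$. By Lemma 4,
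$$\nu(G-v)\le|U|-1+\nu(G-U)=\nu(G)-1.\qquad\square$$

**PROOF OF THEOREM 4.** By Lemma 5, every stabilizer has at least $2d(G)$ vertices.

Take a maximum packing of $G'$, and let $X$ be the set of vertices of $H$ that it misses. Since $\nu_f(G)=|U|+|H|/2$, Lemma 4 gives
$$|X|=|H|-2\nu(G')=2d(G).\tag{4}$$
Together with feeders, this packing yields $\nu(G)$ disjoint trade paths that avoid $X$. The restriction of $y$ is a cover of $G-X$ of value $\nu_f(G)-|X|/2=\nu(G)$. So $G-X$ is stable. By Proposition 4, we can find $y$, $G'$ and $X$ in polynomial time. □

Let $\tau(G)$ be the size of a minimum node multiway cut, that is, a smallest set of vertices (terminals allowed) meeting all trade paths. The following extends an inequality known for vertex covers [15].

**COROLLARY 1.** *$\tau(G)\ge2\nu_f(G)-\nu(G)$.*

**PROOF.** By Lemma 5, removing a vertex decreases $2\nu_f-\nu$ by at most one. Removing a multiway cut decreases it to zero. □

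## 5. ADDITION

In a path game, we may add edges between existing vertices. Alternatively, we may add new vertices, terminal or not, with arbitrary incident edges.

**THEOREM 5.** *A path game can be stabilized by edge addition unless $|T|$ is odd and $\nu_f(G)=|T|/2$, in which case it cannot. When it can, the minimum number of edges is $\lceil d(G)\rceil$. The minimum number of vertices in a vertex-addition stabilizer is always $\lceil d(G)\rceil$. Both minima are attained in polynomial time.*

The value for vertex addition in [12] is $2d(G)$ because in a matching game every new vertex is a terminal.

**PROOF.** One addition raises $\nu$ by at most one and does not lower $\nu_f$. This gives both lower bounds. In the exceptional case, $\nu\le(|T|-1)/2<\nu_f$ after any edge additions.

For the upper bounds, use the notation of Section 4. By (4), a maximum packing of $G'$ misses $2d(G)$ vertices of $H$. By Lemma 4(1) and integrality of flows, each $H_i$ is independent in the matroid of Proposition 4(3) for $G'$.

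Suppose that all missed vertices have colour $i$. The fundamental circuit of one of them then contains a vertex of another colour, and we can exchange the two. Hence, if $d(G)\ge1$, some maximum packing of $G'$ misses two vertices $h,h'$ of different colours. If $d(G)=1/2$, the missed vertex can be chosen to avoid any prescribed colour.

If $d(G)\ge1$, add the edge $\{h,h'\}$, or a new non-terminal adjacent to $h$ and $h'$. With the two feeders, this gives one more trade path. The vector $y$ is still a cover, since every new trade path contains $h$ and $h'$. So $\nu_f$ is unchanged and $d$ drops by one. Repeat until $d\le1/2$.

Suppose that $d=1/2$. Then $2\nu_f$ is odd, so outside the exceptional case $2\nu_f<|T|$. There are $2\nu_f$ feeders, and hence some terminal $s$ lies on none of them. This terminal lies in a set $Z_i$. Choose the missed vertex $h$ with a colour different from that of $s$, and add $\{s,h\}$. Then $\nu$ rises by one. Raising $y(s)$ to $1/2$ gives a cover, so the new graph is stable. For vertex addition, let $s$ instead be a new terminal, adjacent only to $h$ and of a different colour.

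Each step can be found by trying all the candidates described and computing $\nu$ and $\nu_f$. □

**THEOREM 6.** *A linear matroid parity instance with unit weights can be stabilized by adding lines of unit weight unless $\dim W$ is odd and $\nu_f(I)=\dim W/2$, in which case it cannot. When it can, the minimum number of lines is $\lceil d(I)\rceil$, and they can be found with polynomially many arithmetic operations.*

**PROOF.** The lower bound and the exceptional case follow as in Theorem 5.

Take $S$, $R$ and $M$ from the proof of Theorem 3, and $X$ from Lemma 1. Then $X\subseteq R$ has dimension $2d(I)$ and meets the span of $M$ trivially. Putting $1/2$ on each of $S$ and $R$ is a feasible dual solution, and it is optimal by (3).

Split a basis of $X$ into pairs, and add the lines they span. These lines extend $M$. They lie in $R$, so the dual solution stays feasible.

If a vector $t$ is left over, then $2\nu_f(I)$ is odd and hence smaller than $\dim W$. Since $M$ and $X$ span only $2\nu_f(I)$ dimensions, there is a vector $s$ outside their span. Add $\langle t,s\rangle$ and replace $R$ by $R+\langle s\rangle$. In either case, the matching reaches the dual value. □

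## 6. HARDNESS

### 6.1 Other demand patterns

Let $D$ be a fixed simple graph on the colours, without isolated vertices. In a *$D$-path game*, a trade path must join two colours adjacent in $D$.

**THEOREM 7.** *If $D$ is complete multipartite, then stabilization of $D$-path games by vertex removal, edge addition or vertex addition is solvable in polynomial time. Otherwise it is **NP**-hard even to decide whether a $D$-path game is stable.*

**PROOF.** In the first case, merge the colours in each part and apply Theorems 4 and 5.

Otherwise, non-adjacency in $D$ is not transitive. So there are an edge $\{3,4\}$ and a further colour $1$ adjacent to neither of its ends. Let $2$ be a neighbour of $1$.

We reduce from undirected two-commodity integral flow with unit capacities, which is **NP**-complete [7]. It asks for $r_1$ paths from $s_1$ to $t_1$ and $r_2$ paths from $s_2$ to $t_2$, all edge-disjoint. Attach $r_i$ pendant edges to each of $s_i$ and $t_i$, and let $G$ be the line graph. The pendant edges at $s_1,t_1,s_2,t_2$ are its terminals, with colours $1,2,3,4$, respectively.

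In a packing of size $|T|/2$, every terminal is an end. Colour $1$ must be paired with colour $2$, and it uses up that colour. So $\nu(G)=|T|/2$ if and only if the flow instance is feasible.

Compute $\nu_f(G)\le|T|/2$ by linear programming. If the inequality is strict, the flow instance is infeasible. Otherwise it is feasible if and only if $G$ is stable. □

### 6.2 Intermediaries with fees

Suppose that a trade path earns a common reward minus the non-negative fees of its non-terminal vertices. Stability again means that the integral and fractional optima agree.

**THEOREM 8.** *With fees, finding a minimum vertex-removal stabilizer is **NP**-hard. This holds even if all terminals have distinct colours, the reward is $8$, and the fees lie in $\{0,5,6\}$.*

**PROOF.** We reduce from the problem of deciding whether a graph $J$ has an independent set of size $k$. Construct an edge-weighted graph $K$ as follows.

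- Take $2k$ disjoint triangles with edges of weight $2$. In each, mark one vertex as its *apex*.
- For each vertex $i$ of $J$, take a *heavy* edge $\{u_i,v_i\}$ of weight $8$.
- Join every $u_i$ to the first $k$ apexes and every $v_i$ to the other $k$, with weight $2$.
- For each edge $\{i,j\}$ of $J$, add $\{u_i,u_j\}$ with weight $3$.

Make the vertices of $K$ terminals of distinct colours. Subdivide each edge of weight $w$ by an intermediary with fee $8-w$. A path through an inner terminal earns no more than one of its subpaths. So the problem is to stabilize the weighted matching game on $K$ by removing vertices and edges at unit cost. We show that $k$ removals suffice if and only if $J$ has an independent set of size $k$.

Given such a set, remove its $k$ heavy edges and match their ends to the apexes. Match the two remaining vertices of each triangle, and use all remaining heavy edges. Pay $4$ to the ends of these heavy edges and $1$ to every other vertex. This payoff is dual feasible, and its total equals the weight of the matching. So the graph is stable.

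Conversely, suppose that at most $k$ removals give a stable graph. Take a maximum-weight matching and an optimal dual payoff, which satisfy complementary slackness. An intact triangle needs total payoff at least $3$, so its apex is matched outside it. An intact heavy edge is in the matching, since otherwise its ends receive at most $3$ each.

Charge each triangle that is not intact to a removed element of it. The apex of an intact triangle is matched to some $u_i$ or $v_i$. Charge that triangle to a removed element among $u_i$, $v_i$ and $\{u_i,v_i\}$.

An element receives at most two charges. It receives two only if it is a heavy edge with both ends matched to apexes. There are $2k$ charges, so exactly $k$ elements were removed, and all are heavy edges of this kind.

In each triangle, the two vertices other than the apex receive at most $2$ in total. So the apex receives at least $1$. Hence $u_i$ receives at most $1$ whenever $\{u_i,v_i\}$ was removed. No two such vertices can be joined by an edge of weight $3$. Their indices form an independent set of size $k$ in $J$. □

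## REFERENCES

[1] S. Ahmadian, H. Hosseinzadeh, and L. Sanità. Stabilizing network bargaining games by blocking players. *Mathematical Programming*, 172, 2018.

[2] E. Balas. Integer and fractional matchings. *Annals of Discrete Mathematics*, 11, 1981.

[3] A. Bock, K. Chandrasekaran, J. Könemann, B. Peis, and L. Sanità. Finding small stabilizers for unstable graphs. *Mathematical Programming*, 154, 2015.

[4] S. Chang, D. C. Llewellyn, and J. H. Vande Vate. Matching 2-lattice polyhedra: finding a maximum vector. *Discrete Mathematics*, 237, 2001.

[5] M. Cygan, M. Pilipczuk, M. Pilipczuk, and J. O. Wojtaszczyk. On multiway cut parameterized above lower bounds. *ACM Transactions on Computation Theory*, 5, 2013.

[6] X. Deng, T. Ibaraki, and H. Nagamochi. Algorithmic aspects of the core of combinatorial optimization games. *Mathematics of Operations Research*, 24, 1999.

[7] S. Even, A. Itai, and A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing*, 5, 1976.

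[8] H. N. Gabow and M. Stallmann. An augmenting path algorithm for linear matroid parity. *Combinatorica*, 6, 1986.

[9] N. Garg, V. V. Vazirani, and M. Yannakakis. Multiway cuts in node weighted graphs. *Journal of Algorithms*, 50, 2004.

[10] M. Gerstbrein, L. Sanità, and L. Verberk. Stabilization of capacitated matching games. arXiv:2211.12179, 2022.

[11] D. Gijswijt and G. Pap. An algorithm for weighted fractional matroid matching. *Journal of Combinatorial Theory, Series B*, 103, 2013.

[12] T. Ito, N. Kakimura, N. Kamiyama, Y. Kobayashi, and Y. Okamoto. Efficient stabilization of cooperative matching games. In *Proceedings of AAMAS*, 2016.

[13] Z. K. Koh and L. Sanità. Stabilizing weighted graphs. *Mathematics of Operations Research*, 45, 2020.

[14] L. Lovász. Matroid matching and some applications. *Journal of Combinatorial Theory, Series B*, 28, 1980.

[15] L. Lovász and M. D. Plummer. *Matching Theory*. North-Holland, 1986.

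[16] W. Mader. Über die Maximalzahl kreuzungsfreier H-Wege. *Archiv der Mathematik*, 31, 1978.

[17] T. Oki and T. Soma. Algebraic algorithms for fractional linear matroid parity via non-commutative rank. In *Proceedings of SODA*, 2023.

[18] G. Pap. Some new results on node-capacitated packing of A-paths. In *Proceedings of STOC*, 2007.

[19] L. Sanità and L. Verberk. Capacitated network bargaining games: stability and structure. arXiv:2311.09904, 2023.

[20] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[21] J. H. Vande Vate. Fractional matroid matchings. *Journal of Combinatorial Theory, Series B*, 55, 1992.
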